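# Order and chaos in the probabilistic Boolean networks that represent a dynamic Bayesian network

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean models of gene regulation are called ordered or chaotic according to whether the effect of flipping one gene heals or spreads. Time-series data, however, determine only a dynamic Bayesian network (DBN), and many probabilistic Boolean networks (PBNs) represent the same DBN. We study what the DBN determines about order and chaos. Our PBNs reproduce the distribution of the time-series exactly. They may be dependent, and they may generate several time slices in one update.

First, every finite DBN with at most $K$ parents per gene and conditional probabilities in $[p,1-p]$, $p>0$, is represented by a PBN in which the flip of a random gene in the steady state heals within $T$ steps with probability at least $1-\delta$. The time $T$ depends only on $K$, $p$ and $\delta$, but the predictors may read all genes. Second, predictors of bounded range achieve such healing for all noisy models on a family of finite bounded-degree graphs if and only if the family is hyperfinite. Third, a DBN on any bounded-degree graph has a bounded-range PBN in which the worst-case expected damage sent and received by a gene decays exponentially if and only if the DBN has finite susceptibility. In that case the optimal decay rate equals a rate defined from the DBN alone.

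**Keywords:** Gene regulatory networks; Probabilistic Boolean networks; Dynamic Bayesian networks; Damage spreading; Coupling

## 1. Introduction

Boolean networks were proposed as models of gene regulation by Kauffman [1], and much of their theory concerns one experiment. A single gene is flipped, and the perturbed and unperturbed networks are run side by side. The set of genes on which they differ is called the damage. The network is ordered if the damage heals and chaotic if it spreads [2]. Gene expression time-series have been used to ask in which regime living cells operate [3].

Realistic models are stochastic. Probabilistic Boolean networks (PBNs) select their predictor functions at random [4], whereas dynamic Bayesian networks (DBNs) specify conditional probability tables. Lähdesmäki et al. [5] proved that PBNs and a natural class of DBNs represent the same distributions of time-series. They also pointed out that many PBNs correspond to one DBN. This matters for the above experiment, which compares two trajectories under the same choice of predictors. Data determine only the DBN, even if the initial state can be set at will. It is therefore unclear whether order and chaos belong to the process or to its representation.

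The same difficulty is known in statistical physics, where damage spreading depends on the simulation algorithm [6]. Hinrichsen et al. [7] classified a model according to whether damage spreads for all, some or none of its admissible one-step algorithms. They carried this out, partly numerically, for the Domany–Kinzel automaton. Their classification remains a statement about pairs of trajectories.

In probability theory, the criteria of [8–11] derive ergodicity from couplings chosen separately for each pair of initial states. A PBN must couple all initial states at once, which is a much stronger demand. For general distributions on $N$ bits, it can increase expected Hamming distances by a factor of order $N$ [12]. Simultaneous couplings that heal are known for monotone automata [13], for high noise and several special classes of automata [14], and for spatially mixing Markov fields on lattices [15]. Noise is also known to erase the initial state of lattice automata that preserve a product measure [16].

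Here we allow a PBN to generate $T$ consecutive time slices in one update, and call $T$ its period. Example 4 shows that periods greater than one are needed. There are three results.

- In every finite noisy DBN of bounded in-degree, a typical flip can be made to heal with high probability, in a time independent of the number of genes (Theorem 1). No mixing assumption is made. The predictors may have unbounded range.
- On a family of finite bounded-degree graphs, bounded range suffices for all noisy models exactly when the family is hyperfinite (Theorem 2). Lattices and planar graphs are hyperfinite, and expanders are not.
- On any bounded-degree graph, a DBN has a bounded-range PBN with exponentially decaying worst-case damage exactly when its susceptibility is finite. The optimal decay rate is then the response rate of the DBN (Theorem 3). Both quantities are defined through expectations of single time-series. In this regime, coupling all initial states at once costs nothing in the exponent.

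Several ingredients are borrowed. Theorem 1 adapts the entropy-increment argument for random walks [17,18] and uses correlated sampling [19,20]. Couplings that look ahead in time go back to Griffeath [21]. The cluster count in Theorem 2 is of a kind used for sparse codes [22], and the response bounds in Theorem 3 follow Dobrushin and Föllmer [8,9]. The main technical step is in Section 5.4. It controls collisions between perturbations even when neighborhoods grow exponentially.

Section 2 defines the models. Sections 3–5 prove the three theorems, and Section 6 treats genes with more than two values. Consequences and open questions are collected in Sections 7 and 8.

## 2. Network models

The set $V$ of genes is finite or countable. A state is a vector $x\in\{0,1\}^V$, and $x^j$ is $x$ with gene $j$ flipped. We write $(i,t)$ for the variable $X_i(t)$. Logarithms are natural.

### 2.1. Dynamic Bayesian networks

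As in [5], arcs join consecutive slices only. Given $X(t-1)=x$, the variables $X_i(t)$ are independent, and $X_i(t)=1$ with probability $p_i(x)$. The function $p_i$ depends only on the finitely many parents of $i$. Expectation for the time-series started from $x$ is denoted by $E_x$. The DBN has *noise level* $p>0$ if $p\le p_i(x)\le 1-p$ for all $i$ and $x$.

We fix a *wiring graph*, an undirected graph on $V$ in which every parent of $i$ is $i$ itself or a neighbor of $i$. Distances $d(i,j)$ and balls $B(i,r)$ refer to this graph.

Let $\omega=(\omega_{i,t})$ consist of independent uniform variables on $[0,1]$. The time-series can be generated by the *threshold rule*

$$X_i(t)=1\iff \omega_{i,t}<p_i(X(t-1)).\tag{1}$$

We write $\Psi(x,\omega)$ for the result. This is the independent PBN constructed in [5, Eq. (13)].

### 2.2. Probabilistic Boolean networks

A *PBN of period $T$ representing the DBN* consists of independent random seeds $U=(U_i)_{i\in V}$ and Boolean predictors

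$$\Phi_{i,t}(x;U),\qquad i\in V,\quad 1\le t\le T.$$

For every $x$, their joint distribution must be that of $X(1),\dots,X(T)$ given $X(0)=x$. The PBN has *range* $R$ if $\Phi_{i,t}$ depends only on the coordinates of $x$ and $U$ in $B(i,R)$. It is *local* if it has a finite range.

Such a $\Phi$ is a dependent PBN in the sense of [5], with $T$ nodes per gene. The predictors $\Phi_{i,T}$ alone form a dependent PBN on the original genes, which represents the DBN observed every $T$ steps.

We iterate $\Phi$, applying it with fresh seeds to the last slice produced. This defines a time-series $X^x(1),X^x(2),\dots$ for all initial states $x$ simultaneously. Each has exactly the distribution given by the DBN. Two of them that agree at the end of a period agree forever after.

### 2.3. Damage in PBNs and response in DBNs

A noisy DBN with $n<\infty$ genes has a unique stationary distribution $\pi$. The survival probability of a typical flip is

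$$\operatorname{surv}_t(\Phi)=\frac1n\sum_j\sum_x\pi(x)\Pr\{X^x(t)\ne X^{x^j}(t)\}.\tag{2}$$

For any DBN, the worst-case damage of a representing PBN is recorded in the matrices

$$J_t(i,j)=\sup_x\Pr\{X_i^x(t)\ne X_i^{x^j}(t)\}.\tag{3}$$

A column sum bounds the damage sent by a gene, and a row sum measures the damage it receives. For a nonnegative matrix, let $\|\cdot\|$ be the supremum of all row and column sums. This norm is submultiplicative and invariant under transposition. The *damage rate* is

$$\rho(\Phi)=\inf\{\rho>0:\ \sup_t\rho^{-t}\|J_t\|<\infty\}.$$

We call $\Phi$ *ordered* if $\rho(\Phi)<1$.

The corresponding notions for a DBN involve no predictors. A *statistic* $g$ is a real function of finitely many variables $(i,t)$ with $t\ge1$. Let $\delta_{i,t}(g)$ be the largest change in $g$ caused by altering $(i,t)$ alone. A sequence $(D_t)_{t\ge1}$ of nonnegative matrices is a *response bound* if

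$$|E_xg-E_{x^j}g|\le\sum_{i,t}D_t(i,j)\,\delta_{i,t}(g)\qquad\text{for all }x,j,g.\tag{4}$$

The *susceptibility* $\chi$ is the infimum of $\|\sum_tD_t\|$ over all response bounds. The *response rate* $\rho_0$ is the infimum of those $\rho>0$ for which some response bound satisfies $\sup_t\rho^{-t}\|D_t\|<\infty$.

## 3. Relationships between noisy DBNs and healing PBNs

In this section the DBN has $n<\infty$ genes, at most $K$ parents per gene, and noise level $p$. We construct a PBN of period $T$ and then bound its survival probability.

### 3.1. A DBN as a PBN of period $T$

Let $S_1,\dots,S_r$ be sets of genes at mutual distance greater than $2T$, which together contain all but at most $\varepsilon n$ genes. Theorem 1 uses only $r=1$, $S_1=V$ and $\varepsilon=0$. The general case is needed in Section 4. Define the disjoint blocks

$$W_a=\{(i,t):1\le t\le T,\ d(i,S_a)\le t\},$$

and let $O$ consist of the other variables of slices $1,\dots,T$. There are at most $\varepsilon nT$ of these.

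A variable of $O$ has no parent in any block, and none among the initial values on any $S_a$. A variable of $W_a$ has no parent in $W_b$, or among the initial values on $S_b$, when $b\ne a$. Hence the blocks are independent given $x$ and $O$, and the conditional law of $W_a$ does not involve $x$ on $S_b$.

The PBN works in three stages.

1. Generate $O$ by the threshold rule.
2. For each $a$, let $\nu$ be the conditional law, given $x$ and $O$, of the last slice of $W_a$. Attach an independent standard exponential seed $\eta_y$ to each configuration $y$ of that slice. Choose the $y$ that minimizes $\eta_y/\nu(y)$.
3. Using a further seed, draw the rest of $W_a$ from its conditional law.

Stage 2 chooses $y$ with probability $\nu(y)$, so the PBN represents the DBN. The seeds of $W_a$ are stored at one gene of $S_a$. If every $S_a$ has diameter at most $M$, the range is at most $M+3T$.

We recall why stage 2 is stable [19,20]. Let $\nu$ and $\nu'$ have total variation distance $\tau$. A configuration $y$ in both supports is chosen for both laws with probability

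$$\Big(\sum_z\max\Big\{\frac{\nu(z)}{\nu(y)},\frac{\nu'(z)}{\nu'(y)}\Big\}\Big)^{-1}\ge\frac{\min\{\nu(y),\nu'(y)\}}{1+\tau}.$$

Summing over $y$, the choices agree with probability at least $(1-\tau)/(1+\tau)\ge1-2\tau$.

Put $Z=(O,X(T))$, and let $\tau_j(x)$ be the total variation distance between the laws of $Z$ for the initial states $x$ and $x^j$. Flipping $j\in S_a$ changes neither $O$ nor any block other than $W_a$. Averaging the preceding estimate over $O$ gives

$$\Pr\{X^x(T)\ne X^{x^j}(T)\}\le2\tau_j(x),\qquad j\in\textstyle\bigcup_aS_a.\tag{5}$$

### 3.2. The information left by one flip

A flip can be imitated by the noise in the next slice, and $n$ genes cannot retain much information about the noise in each of $T$ slices. We now make this precise, using standard facts on entropy $H$, mutual information $I$ and relative entropy [23].

Fix $x$, and write $I_x$ for mutual information when $X(0)=x$. The vector $\xi=X(1)$ has independent coordinates. Let $C_j$ be the set of children of $j$. The laws of $\xi$ for $x$ and $x^j$ are product measures that differ only on $C_j$. By the Markov property, the conditional law $L_c$ of $Z$ given $\xi_{C_j}=c$ is therefore the same for both initial states.

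Let $L$ and $L'$ be the laws of $Z$ for $x$ and $x^j$. Each value $c$ has probability at least $p^{|C_j|}$. Pinsker's inequality and the convexity of relative entropy give

$$2\tau_j(x)^2\le \mathrm{KL}(L'\|L)\le\sum_c{\Pr}_{x^j}\{\xi_{C_j}=c\}\,\mathrm{KL}(L_c\|L)\le p^{-|C_j|}I_x(\xi_{C_j};Z).\tag{6}$$

Number the genes. By independence and the chain rule, every set $C$ satisfies

$$I_x(\xi_C;Z)\le\sum_{i\in C}I_x(\xi_i;Z,\xi_1,\dots,\xi_{i-1}),$$

with equality for $C=V$. Each gene belongs to at most $K$ of the sets $C_j$, so

$$\sum_jI_x(\xi_{C_j};Z)\le K\,I_x(\xi;Z).\tag{7}$$

Now let $X(0)$ have law $\pi$, and put $h_t=H(X(t)\mid X(0))$. Stationarity and the Markov property give

$$I(X(1);X(t)\mid X(0))=h_t-h_{t-1}.$$

By data processing, this quantity is nonincreasing in $t$. Its sum over $1\le t\le T$ is $h_T\le n\log2$, so its value at $T$ is at most $n/T$. Also $H(O)\le\varepsilon nT$. Hence

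$$\sum_x\pi(x)I_x(\xi;Z)\le n\,(1/T+\varepsilon T).\tag{8}$$

Let $\theta_\kappa$ be the fraction of genes with more than $\kappa$ children. There are at most $Kn$ arcs, so $\theta_\kappa\le K/\kappa$. For these genes, and for those outside the sets $S_a$, bound the survival probability by one. For the others, combine (5)–(8) with the Cauchy–Schwarz inequality. For all $t\ge T$ we obtain

$$\operatorname{surv}_t(\Phi)\le\varepsilon+\theta_\kappa+\sqrt{2Kp^{-\kappa}(1/T+\varepsilon T)}.\tag{9}$$

The choice $S_1=V$ proves the first result.

**Theorem 1.** *Let a finite DBN have at most $K$ parents per gene and noise level $p>0$. For every $T$ it is represented by a PBN $\Phi$ of period $T$, of unrestricted range, such that*

$$\operatorname{surv}_t(\Phi)\le\theta_\kappa+\sqrt{\frac{2Kp^{-\kappa}}{T}}\qquad\text{for all }t\ge T\text{ and }\kappa\ge1.$$

*Since $\theta_\kappa\le K/\kappa$, the survival probability tends to zero as $T\to\infty$, uniformly over all such DBNs of all sizes. It is $O(T^{-1/2})$ if the number of children per gene is also bounded.*

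In particular, the theorem covers every Kauffman network with $K$ inputs per gene and independent gene perturbations of probability $0<p\le1/2$, however chaotic its Boolean functions are.

## 4. Relationships between wiring and local healing

We next determine when the range can be bounded. Let $\mathcal G$ be a family of finite graphs with degrees at most $\Delta$.

A *noisy model on $\mathcal G$* consists of constants $q,\ell\ge1$ and $p>0$, together with a DBN for each $G\in\mathcal G$. This DBN has $q$ genes at each vertex and noise level $p$. Its wiring graph joins genes whose vertices are within distance $\ell$ in $G$. The model is *locally healable* if, for every $\delta>0$, there are $T$ and $R$ such that each of its DBNs is represented by a PBN of period $T$ and range $R$ with $\operatorname{surv}_T\le\delta$.

The family is *hyperfinite* [24] if for every $\varepsilon>0$ there is an $M$ with the following property: from each $G\in\mathcal G$ one can delete at most $\varepsilon|G|$ vertices so that all remaining components have at most $M$ vertices. Examples are boxes in a lattice of fixed dimension and planar graphs of bounded degree [25].

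### 4.1. Hyperfinite wiring

Consider a noisy model on a hyperfinite family. Every gene has at most $K=q(\Delta+1)^\ell$ parents and at most $K$ children.

Given $T$, delete a fraction at most $T^{-2}(\Delta+1)^{-T\ell}$ of the vertices, leaving components of size at most $M$. Let $S_a$ consist of the genes at those vertices of the $a$th component that are farther than $T\ell$ in $G$ from every deleted vertex. In the wiring graph these sets have mutual distance greater than $2T$ and diameter at most $M$. They omit a fraction at most $T^{-2}$ of the genes.

By (9), the PBN of Section 3.1 satisfies

$$\operatorname{surv}_T\le T^{-2}+2\sqrt{Kp^{-K}/T}.$$

Its range is at most $M+3T$, which does not depend on $G$. So the model is locally healable.

### 4.2. Wiring that is not hyperfinite

Suppose now that $\mathcal G$ is not hyperfinite. We find expanding subgraphs, place a linear rule on them, and show that its damage cannot be removed locally.

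*Expanding subgraphs.* There is an $\varepsilon>0$ such that, for every $M$, some $G\in\mathcal G$ cannot be cut into components of size at most $M$ by deleting at most $2\varepsilon|G|$ vertices.

In this $G$, look for a nonempty set $A$ of at most $M$ vertices that has at most $\varepsilon|A|$ outside neighbors. Remove $A$ and these neighbors, and repeat in the remaining graph for as long as possible. Call the final graph $G'$. The removed neighbors number at most $\varepsilon|G|$, and deleting them together with $G'$ leaves components of size at most $M$. Hence $|G'|>\varepsilon|G|$.

In $G'$, every nonempty set $A$ of at most $M$ vertices has more than $\varepsilon|A|$ outside neighbors. Choose $\ell$ with $(1+\varepsilon)^\ell\ge4$, and let $N(A)$ be the set of vertices within distance $\ell$ of $A$ in $G'$. With $b=(\Delta+1)^\ell$, we get

$$4|A|\le|N(A)|\le b|A|\qquad\text{whenever }|A|\le M/4.\tag{10}$$

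Call $v$ and $v'$ *close* if $N(v)$ and $N(v')$ intersect. A vertex is close to at most $b^2$ vertices. We use the standard fact that a graph of maximum degree $D$ has at most $(eD)^a$ connected sets of size $a$ containing a given vertex.

*A linear rule.* Regard the genes at $v$ as a vector $z_v\in\mathbb F_2^q$, and let $|z|$ be the number of vertices with $z_v\ne0$. For $q\times q$ binary matrices $\Lambda_{uv}$, put

$$(\Lambda z)_u=\sum_{v\in N(u)}\Lambda_{uv}z_v,\qquad u\in G'.$$

We claim that if $2^q\ge26\,b^22^b$, the matrices can be chosen so that

$$|\Lambda z|\ge2|z|\qquad\text{for all }z\text{ on }G'\text{ with }|z|\le M/4.\tag{11}$$

It suffices to treat supports $A$ that are connected under closeness, because different components have images with disjoint supports. Choose the matrices independently and uniformly. Let $\mathcal E_A$ be the event that (11) fails for some $z$ with support $A$, and write $a=|A|$.

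For fixed $z$, the vectors $(\Lambda z)_u$ with $u\in N(A)$ are independent and uniform. By (10), failure requires at least $2a$ of them to vanish. Hence

$$\Pr(\mathcal E_A)\le2^{qa}\,2^{ba}\,2^{-2qa}\le(26b^2)^{-a}.$$

The event $\mathcal E_A$ depends only on the matrices $\Lambda_{uv}$ with $v\in A$. By the Lovász local lemma [26, Lemma 5.1.1], all these events can be avoided if there are $y_A\in(0,1)$ with

$$\Pr(\mathcal E_A)\le y_A\prod_{A'\cap A\ne\emptyset}(1-y_{A'}).$$

Take $y_A=(8eb^2)^{-|A|}$. The sum of $y_{A'}$ over the sets containing a given vertex is at most $1/7$, so the product is at least $(6/7)^a$. Since $28e/3<26$, the condition holds, and (11) follows.

Set $\Lambda z=0$ outside $G'$, and define the DBN by

$$X(s)=\Lambda X(s-1)\oplus\gamma(s).$$

The bits of $\gamma$ are independent and equal one with probability $p$, where $6eb^22^q\sqrt p=1/5$. The constants $\ell$, $q$ and $p$ do not depend on $M$.

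*Damage survives.* Fix $R$ and $t$, and take $M\ge4(\Delta+1)^{\ell Rt}$. Consider any representing PBN of range $R$, any state $x$, and any gene $j$ at a vertex $v_0\in G'$. Let $z(s)$ be the restriction of $X^x(s)\oplus X^{x^j}(s)$ to $G'$. Up to time $t$ the damage lies in $B(j,Rt)$, so $|z(s)|\le M/4$.

The two time-series determine perturbation arrays $\gamma$ and $\gamma'$. Each array, taken alone, consists of independent Bernoulli($p$) bits. On $G'$ we have

$$\gamma(s)\oplus\gamma'(s)=z(s)\oplus\Lambda z(s-1).$$

Suppose that $z(t)=0$. Link $(v,s)$ and $(v',s')$ if $v,v'$ are close and $|s-s'|\le1$. In the support of $z$ at times $0,\dots,t$, take the linked component of $(v_0,0)$. Let $a$ be its size and $\tilde z$ the restriction of $z$ to it. Put

$$\zeta(s)=\tilde z(s)\oplus\Lambda\tilde z(s-1),\qquad1\le s\le t.$$

All points that enter the formula for $\zeta_u(s)$ are linked to each other. Thus $\zeta_u(s)\ne0$ implies $\zeta_u(s)=\gamma_u(s)\oplus\gamma'_u(s)$. By (11) and $\tilde z(t)=0$, the number $w$ of nonzero bits of $\zeta$ satisfies

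$$w\ge\sum_{s=1}^t\big(2|\tilde z(s-1)|-|\tilde z(s)|\big)\ge a.$$

One of $\gamma$ and $\gamma'$ must equal one on at least half of these bits. For a fixed candidate $\tilde z$, this has probability at most $2(2\sqrt p)^w\le2(2\sqrt p)^a$. There are at most $(3eb^22^q)^a$ candidates of size $a$. Therefore

$$\Pr\{z(t)=0\}\le2\sum_{a\ge1}5^{-a}=\tfrac12,$$

and so $\operatorname{surv}_t\ge\varepsilon/2$.

Carry out this construction on distinct graphs for a sequence $M\to\infty$, and use $\Lambda=0$ on the other members of $\mathcal G$. Together with Section 4.1, this gives the following dichotomy.

**Theorem 2.** *Let $\mathcal G$ be a family of finite graphs of bounded degree. Every noisy model on $\mathcal G$ is locally healable if and only if $\mathcal G$ is hyperfinite.*

*If $\mathcal G$ is not hyperfinite, there are a noisy model on $\mathcal G$ and a constant $c>0$ with the following property. For all $R$ and $t$, some DBN of the model has $\operatorname{surv}_t(\Phi)\ge c$ for every representing PBN $\Phi$ of range $R$, whatever its period.*

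## 5. Relationships between ordered PBNs and DBNs of finite susceptibility

We turn from the survival of damage to its expected size. In this section the wiring graph has degrees at most $\Delta$, and no noise is assumed. The interest lies in infinite $V$. This includes disjoint unions of finite networks, for which the conclusions hold with constants independent of the network size.

Let $N_r$ be the zero–one matrix of pairs of genes at distance at most $r$. Then $\|N_r\|\le(\Delta+1)^r$.

### 5.1. An ordered PBN as a DBN of finite susceptibility

The values of a statistic $g$ on two time-series differ by at most the sum of $\delta_{i,t}(g)$ over the variables where they disagree. So $(J_t)$ is a response bound, and $\rho_0\le\rho(\Phi)$ for every representing PBN. If $\Phi$ is ordered, then $\rho_0<1$, which in turn implies $\chi<\infty$.

For a local PBN of period $T$ and range $R$, we also have $J_{T+t}\le J_tJ_T$ entrywise. To see this, pass between the two states at time $T$ by flipping the damaged genes one at a time, and use the independence of the later seeds. Moreover, $J_t\le N_R$ for $t\le T$. It follows that

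$$\rho(\Phi)\le\|J_T\|^{1/T}.\tag{12}$$

### 5.2. Local moves in a DBN of finite susceptibility

For the converse, let $(D_t)$ be a response bound whose sum $S$ has finite norm. We first obtain a contraction at one fixed time.

Given a statistic $g$ and $s\ge1$, let $h$ be the conditional expectation of $g$ given slices $1,\dots,s$. This is a statistic, and it does not depend on the initial state. For $t<s$ we have $\delta_{i,t}(h)\le\delta_{i,t}(g)$. The Markov property and (4) give

$$\delta_{i,s}(h)\le\delta_{i,s}(g)+\sum_{u}\sum_{t>s}D_{t-s}(u,i)\,\delta_{u,t}(g).$$

Applying (4) to $h$ shows that we get another response bound by replacing $D_t$ with $D_{t-s}D_s$ for all $t>s$.

Average these bounds over $1\le s<k$. The $k$th matrix of the average is entrywise at most $S^2/(k-1)$. For large $k$ we thus have a response bound, again denoted by $(D_t)$, and a number $\lambda$ such that

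$$\|D_t\|<\infty\quad(t<k),\qquad\|D_k\|<\lambda<1.\tag{13}$$

From now on we use only (13), and $\Psi$ denotes the first $k$ slices of the threshold rule.

On any finite set $W$ of variables, the time-series from $x$ and $x^j$ have a coupling $(Y,Y')$ with

$$\Pr\{Y_{i,t}\ne Y'_{i,t}\}\le D_t(i,j)\qquad\text{for all }(i,t)\in W.\tag{14}$$

Indeed, take weights $\alpha_{i,t}\ge0$. By Kantorovich–Rubinstein duality, the minimum of $\sum\alpha_{i,t}\Pr\{Y_{i,t}\ne Y'_{i,t}\}$ over couplings equals the maximum of $E_xg-E_{x^j}g$ over functions of $W$ with $\delta_{i,t}(g)\le\alpha_{i,t}$. By (4), this is at most $\sum\alpha_{i,t}D_t(i,j)$. The minimax theorem gives one coupling that works for all weights, which is (14).

Next we localize these couplings. Let $L>k$, and for $L<r\le2L$ define

$$W_r=\{(i,t):1\le t\le k,\ d(i,j)\le r-t\}.$$

The parents of a variable of $W_r$ lie in $W_r$ or among the initial values on $B(j,r)$. Choose a coupling (14) on $W_{2L}$ that depends only on $j$ and on the restriction of $x$ to $B(j,2L)$.

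The *move at $j$* transforms a pair $(x,\omega)$ into a pair $(x^j,\omega')$. It uses an auxiliary seed at $j$ and proceeds as follows.

1. Draw $r$ uniformly from $\{L+1,\dots,2L\}$, and let $Y$ be the restriction of $\Psi(x,\omega)$ to $W_r$.
2. Draw $Y'$ from its conditional law given $Y$, under the chosen coupling restricted to $W_r$.
3. On $W_r$, draw $\omega'$ uniformly, subject to $\Psi(x^j,\omega')=Y'$ on $W_r$. Elsewhere put $\omega'=\omega$.

Suppose that $\omega$ is an independent uniform array. Given $r$, the configuration $Y'$ has the correct law for $x^j$. Hence $\omega'$ is uniform on $W_r$ and independent of the coordinates outside $W_r$. So $\omega'$ is again an independent uniform array.

The move reads and writes only in $B(j,2L)$. It changes the time-series only within distance $R_0=2L+k$ of $j$.

Suppose that it changes the value of $(i,k)$. If $(i,k)\in W_r$, then (14) applies. Otherwise, note that every changed variable outside $W_r$ has a changed parent. The children of $j$ in the first slice belong to $W_r$. Following changed parents backwards, we therefore reach a changed variable $(u,t)\in W_r$, with $1\le t<k$, that has a child outside $W_r$. It satisfies

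$$d(u,i)\le k,\qquad d(u,j)\in\{r-t-1,\ r-t\}.$$

For a given $(u,t)$, at most two values of $r$ satisfy the last condition. The probability that the move changes $(i,k)$ is thus at most $Q(i,j)$, where

$$Q=D_k+\frac2L\,N_k\sum_{t<k}D_t.$$

By (13), we can fix $L$ so large that $\|Q\|\le\lambda$.

### 5.3. A DBN of finite susceptibility as a local PBN

Color the genes with finitely many colors, so that genes of equal color are at distance greater than $2R_0$. For each $m\ge1$ we define a PBN $\Phi_m$ of period $mk$. It runs in $m$ *rounds* of $k$ slices each. Round $u$ has a fresh uniform array $\omega^{(u)}$ and fresh auxiliary seeds.

The PBN computes a reference sequence that does not depend on the initial state. It starts from $Z(0)=0$, and $Z(u)$ is the last slice of $\Psi(Z(u-1),\omega^{(u)})$.

The actual sequence starts from $Y(0)=x$. A gene $j$ is a *defect at time $u$* if $Y_j(u)\ne Z_j(u)$.

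In round $u$, begin with the pair $(Z(u-1),\omega^{(u)})$. For each color in turn, apply the moves at all genes of that color that are defects at time $u-1$. This ends with a pair $(Y(u-1),\omega')$. Output $\Psi(Y(u-1),\omega')$ as the next $k$ slices, and let $Y(u)$ be the last of them.

Moves of one color act on disjoint sets of coordinates. Given the earlier rounds, the array therefore remains independent and uniform after each color. Hence $\Phi_m$ represents the DBN.

Say that $j$ *hits* $i$ in round $u$ if a move is made at $j$ and changes the value of $\Psi$ at $(i,k)$. At most one move of each color can affect this value. There is a constant $R_1\ge R_0$, independent of $m$, such that the following hold.

**(a)** Every defect at time $u\ge1$ is hit in round $u$ by a defect of time $u-1$ within distance $R_1$.

**(b)** Given the earlier rounds, $j$ hits $i$ in round $u$ with probability at most $Q(i,j)$.

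**(c)** The outputs at $i$ in round $u$, and the set of genes that hit $i$, are determined by the restrictions to $B(i,R_1)$ of $Y(u-1)$, $Z(u-1)$ and the seeds of round $u$.

For (a), the value at $(i,k)$ starts as $Z_i(u)$ and ends as $Y_i(u)$, so some move changes it. Property (b) is the estimate of Section 5.2. Property (c) holds because there are finitely many colors and each move has bounded range. It also shows that $\Phi_m$ has range at most $mR_1$.

### 5.4. The damage in the constructed PBN

Properties (a) and (b) make defects rare. This alone does not control damage. A flip can alter the moves at nearby defects, those can alter further moves, and the number of genes within reach may grow exponentially. We bound the damage by extracting from each such chain a collection of hits that use disjoint seeds.

*Lineages.* Run two copies of $\Phi_m$ with the same seeds, from $x$ and from $x^j$. A *lineage of length $s$* is a sequence of genes $\gamma(0),\dots,\gamma(s)$ such that, in one fixed copy, $\gamma(u-1)$ hits $\gamma(u)$ in round $u$ for each $1\le u\le s$. We call this hit a *step*, with *head* $\gamma(u)$. Two lineages *touch at time $u$* if both are defined at $u$ and their genes at that time are within distance $2R_1$.

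Suppose that the copies disagree at $i$ after round $m$. By (c), there are genes $v_m=i,v_{m-1},\dots,v_0=j$ such that consecutive ones are within distance $R_1$ and the copies disagree at $v_s$ at time $s$. Then $v_s$ is a defect at time $s$ in at least one copy. By (a), it is the end of a lineage $\gamma^s$ of length $s$. The lineages $\gamma^s$ and $\gamma^{s-1}$ touch at time $s-1$.

*Stems and bridges.* Put $t_0=m$. While $t_a>0$, let $t_{a+1}$ be the least $s$ such that $\gamma^s$ touches $\gamma^{t_a}$ at some time. This sequence decreases strictly to zero. By minimality,

$$\gamma^{t_a}\text{ and }\gamma^{t_{a'}}\text{ never touch if }a'\ge a+2.\tag{15}$$

If the last index is odd, append one more term equal to zero. The appended lineage has no steps, and (15) will not be applied to it. The last index is now $2h$ for some $h\ge1$.

Call $\sigma_a=\gamma^{t_{2a}}$, $0\le a\le h$, the *stems*. Their lengths satisfy

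$$m=\ell_0>\ell_1>\dots>\ell_h=0.$$

For $1\le a\le h$, the lineage $\gamma^{t_{2a-1}}$ touches $\sigma_{a-1}$ at some time $u_a$ and $\sigma_a$ at some time $w_a$. Choose these times with $|u_a-w_a|$ minimal. The $a$th *bridge* is the part of this lineage between the two times, with its latest step removed if it has any. It has

$$n_a=\max\{|u_a-w_a|-1,\ 0\}$$

steps. One end is within distance $3R_1$ of $\sigma_{a-1}(u_a)$, and the other is within $3R_1$ of $\sigma_a(w_a)$.

The heads of the bridge occur at times strictly between $u_a$ and $w_a$. By minimality, the bridge touches neither adjacent stem at these times. Together with (15), this shows that any two steps of the stems and bridges in the same round have heads at distance greater than $2R_1$.

*The probability of a diagram.* A *diagram* specifies stems and bridges with the above geometric properties. It consists of their genes, their lengths, the times $u_a$ and $w_a$, and a copy for each bridge and for each stem other than $\sigma_h$. Its *weight* is the product of $Q(v,v')$ over its steps from $v'$ to $v$.

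Given the earlier rounds, the steps of a diagram in one round depend on disjoint sets of seeds, by (c). They are therefore independent. Using (b) and conditioning round by round, we see that all steps occur with probability at most the weight. The weight does not depend on $x$. So $J_{mk}(i,j)$ is at most the total weight of the diagrams with $\sigma_0(m)=i$ and $\sigma_h(0)=j$.

*Summation.* Fix everything in a diagram except its genes, and put $w_0=m$. Summing over the genes, and dropping the requirement that heads be far apart, gives the $(i,j)$ entry of

$$(A_0NF_1N)(A_1NF_2N)\cdots(A_{h-1}NF_hN),\qquad N=N_{3R_1}.$$

Here $F_a$ is $Q^{n_a}$ or its transpose, so $\|F_a\|\le\lambda^{n_a}$. The entry $A_a(y,z)$ is the total weight of the sequences of length $\ell_a$ that pass through $y$ at time $w_a$ and through $z$ at time $u_{a+1}$.

Let $s\le s'$ be these two times in increasing order. The part of the sequence before $s$ contributes a row sum of $Q^s$. The part after $s'$ contributes a column sum of $Q^{\ell_a-s'}$. The middle part contributes an entry of $Q^{s'-s}$ or of its transpose. Hence $\|A_a\|\le\lambda^{\ell_a}$.

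For each $0\le a<h$ there are $\ell_a+1$ choices of $u_{a+1}$, and four choices of copies for $\sigma_a$ and the next bridge. Given $u_{a+1}$, the sum of $\lambda^{n_{a+1}}$ over $w_{a+1}$ is at most $3/(1-\lambda)$. Thus the index $a$ contributes at most

$$C(\ell_a+1)\lambda^{\ell_a},\qquad C=\frac{12\|N\|^2}{1-\lambda}.$$

The constant $C$ may be very large. However, $\ell_1,\dots,\ell_{h-1}$ are *distinct* positive integers. Summing over all sets of such integers gives

$$\|J_{mk}\|\le C(m+1)\lambda^m\prod_{\ell\ge1}\big(1+C(\ell+1)\lambda^\ell\big).\tag{16}$$

The product converges and does not depend on $m$. By (12),

$$\limsup_{m\to\infty}\rho(\Phi_m)\le\lambda^{1/k}<1.$$

Finite susceptibility therefore yields an ordered local PBN.

Finally, let $\rho_0<\rho<1$. By the definition of $\rho_0$, condition (13) holds for some response bound and some large $k$, with $\lambda=\rho^k$. The construction then gives $\limsup_m\rho(\Phi_m)\le\rho$. With Section 5.1, this completes the proof of the third result.

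**Theorem 3.** *For a DBN on a finite or countable wiring graph of bounded degree, the following are equivalent:*

1. *the susceptibility $\chi$ is finite;*
2. *the response rate satisfies $\rho_0<1$;*
3. *the DBN is represented by an ordered local PBN of some period.*

*When these conditions hold,*

$$\inf_\Phi\rho(\Phi)=\rho_0,$$

*where the infimum is over all local PBNs, of all periods, that represent the DBN.*

**Example 4.** The period cannot be restricted to one. Place four genes $a_v,c_v,r_v,y_v$ at each vertex of the 5-regular tree. The genes $a_v$ and $c_v$ are fresh fair coins at every step. The others obey

$$r_v(t+1)=a_v(t),\qquad y_v(t+1)=r_v(t)\oplus\big(c_v(t)\wedge s_v(t)\big),$$

where $s_v(t)$ is the parity of $y(t)$ over the neighbors of $v$.

Take any local PBN of period one, and flip one gene $r_v$ at time zero. Let $A_t$ be the set of vertices at which $y(t)$ is damaged. Then $A_1=\{v\}$.

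For a finite set $A$, the bipartite incidence graph between $A$ and its set of neighbors is a forest with $5|A|$ edges. So $A$ has at least $4|A|$ neighbors, and at least $3|A|$ of them are adjacent to exactly one vertex of $A$. Thus $s(t)$ is damaged at $3|A_t|$ or more vertices.

Given both copies up to time $t-1$, the values $s(t)$ and $r(t)$ are determined, while $c(t)$ is fair in each copy. At a vertex where $s(t)$ is damaged, $y(t+1)$ is therefore determined in one copy and fair in the other. Hence $E|A_{t+1}|\ge\frac32E|A_t|$. Every local PBN of period one has damage rate at least $3/2$.

Now use period three. Draw all coins except $a(1)$ directly from the seeds. The parities $s_v(2)$ depend only on $x$ and $c(1)$. With further fair seeds $u_v$, set

$$a_v(1)=u_v\oplus\big(c_v(2)\wedge s_v(2)\big).$$

These are independent fair coins, independent of the other coins, so the DBN is represented exactly. Since $y_v(3)=u_v$, the whole third slice does not depend on $x$. This local PBN has damage rate zero, and $\rho_0=0$.

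## 6. Extension to finer models

Theorem 3 holds when the genes take values in any fixed finite set. In (1), divide $[0,1]$ into one interval for each value. In (3) and (4), let $x^j$ be any state that differs from $x$ only at $j$. A move now replaces the reference value of a gene by its actual value. The proof is otherwise unchanged.

For instance, let $D(i,j)$ be the largest total variation change in the table of $i$ caused by altering $j$. Coupling each gene optimally shows that the powers $D^t$ form a response bound. If $\|D\|<1$, then for every $\rho>\|D\|$ there is a local representation with damage rate below $\rho$. Applying correlated sampling to each gene separately gives only the bound $2\|D\|$.

## 7. Benefits of the relationships

### 7.1. Benefits for DBNs

Finite susceptibility asks only for a bounded total response. By Theorem 3 it forces exponential decay, and it provides one simulator that is stable for all initial states at once. If two states differ in $h$ genes, the expected Hamming distance between their trajectories at time $t$ is at most $h\|J_t\|$. Transient interventions can therefore all be compared using the same random seeds.

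The property also survives small changes in the tables. Suppose that every entry changes by at most $\eta$, with the wiring graph fixed. The old moves still preserve the uniform law of $\omega$. On the same input, the old and new threshold rules disagree at $(i,k)$ with probability at most $k(\Delta+1)^k\eta$. Sections 5.3 and 5.4 then apply to the new DBN with the matrix

$$Q+2k(\Delta+1)^k\eta\,N_{R_0},$$

whose norm is below one for small $\eta$.

### 7.2. Benefits for PBNs

The usual order parameter of a Boolean model is the long-run fraction of genes damaged by one flip. Its steady-state expectation is bounded by the survival probability (2). Consider noisy networks of growing size, with $K$ and $p$ fixed, and let the period tend to infinity, however slowly. By Theorem 1, these networks have statistically equivalent PBNs whose order parameter tends to zero.

A finding of chaos in this sense must therefore rest on assumptions about the predictors, such as their period or range, as well as on time-series data. Theorem 2 identifies the families of graphs on which bounded range alone can force damage to survive. Theorem 3 shows that the existence of an ordered local representation is characterized by the distributions of single time-series.

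## 8. Discussion

The equivalence in [5] concerns one trajectory at a time, and leaves open how trajectories from different initial states are related. Once longer periods are allowed, this freedom is enough to remove almost all typical damage in any finite noisy network of bounded in-degree. It cannot push the worst-case damage rate below the response rate. On bounded-degree graphs with $\rho_0<1$, that lower bound is the only obstruction.

The constructions are existence results. Their constants can be large, and we do not give an efficient way to evaluate the predictors of Theorem 1. The notion of order in Theorem 3 is uniform over states and controls both row and column sums, so it is stronger than the average-case notion used for random Boolean networks.

Several questions remain open. We do not know whether the exponent $1/2$ in Theorem 1 is optimal, or whether Theorem 3 has an analog for column sums alone. We also do not know whether $\inf_\Phi\rho(\Phi)=\rho_0$ holds when $\rho_0\ge1$. Finally, it would be valuable to determine which noisy Kauffman ensembles are locally healable, since that boundary would not depend on a particular choice of local predictors.
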